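\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Wcut}{\mathrm{Wcut}}
\newcommand{\Ncut}{\mathrm{Ncut}}
\newcommand{\mvol}{\mathrm{mvol}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\KK}{\mathfrak{K}}

\title{One Identity for the Weighted Laplacian\\ and Its Two Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Fang and Li related three partitioning problems on graphs with vertex and edge weights. The weighted cut problem is equivalent, after relaxation, to the balanced minimum cut problem. On a coarsened graph it is also equivalent to the initial clustering problem of multilevel partitioning. In this paper we derive both equivalences from one change-of-variables identity, proved by collecting terms in two finite sums. Neither equivalence requires derivatives, eigenvalues or coarsening matrices. We also prove in full, by Fan's argument, that the lowest eigenfunctions of the weighted Laplacian solve the relaxed problems. Finally, we add the converse reduction from an arbitrary weighted cut problem to an initial clustering problem.
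\end{abstract}

\section{Introduction}
A graph acquires vertex weights as soon as it is coarsened, since each new vertex has to record how much of the original graph it represents. The natural partitioning objective on such a \emph{doubly-weighted} graph is the weighted cut, which includes the ratio cut and the normalized cut \cite{SM} as special cases.

The main result of Xu, Fang and Li \cite{XFL} has two parts. Their Theorem~3 identifies the relaxed weighted cut problem with the relaxed balanced minimum cut problem. Its proof derives an Euler--Lagrange equation for each problem, represents the weighted Laplacian by a symmetric matrix, and argues that the same eigenfunctions solve both. Their Theorem~4 identifies the initial clustering problem with a weighted cut problem, by a separate computation over pairs of clusters and their supernodes.

Both parts say that a Rayleigh quotient is unchanged by a substitution $f\mapsto c\,(f\circ p)$, where $c$ is a scalar and $p$ sends each vertex to its supernode. Our contributions are the following.
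\begin{enumerate}
\item We prove this invariance directly from the definitions, for all vertex weights at once (Lemma~\ref{lem:change}). The first equivalence is the case $p=\mathrm{id}$, and the second is the case $c=1$. The problems are matched point by point, so none of them has to be solved.
\item The same proof gives more. The first equivalence holds under any side constraints that are invariant under rescaling. The second holds both before and after relaxation, so all three relaxed problems are equivalent.
\item We show that every weighted cut problem is an initial clustering problem up to a constant factor, so the second equivalence is a reduction in both directions.
\end{enumerate}
The theorem is elementary, and each ingredient has a precedent. In particular, we do not claim to improve on the rescaling step or on Fan's argument taken alone. The simplification is that a single identity replaces the separate arguments for the two equivalences, together with the machinery around them. The only result we quote is the finite-dimensional spectral theorem. It is used to solve the relaxed problems and plays no part in comparing them.

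Section~\ref{sec:related} credits earlier work and compares the proofs. Section~\ref{sec:lap} contains the definitions and two lemmas, and Section~\ref{sec:app} the equivalences. Section~\ref{sec:ex} gives examples that delimit the statements, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
We know of no proof of the complete result other than that of \cite{XFL}, but each half has close relatives.

\subsection{Graph Laplacians and Balanced Cuts}
Laplacians with vertex weights appear in Chung and Langlands \cite{CL}. Weighted cuts and their relaxations were studied by Meil\u{a} and Pentney \cite{MP} and by Dhillon, Guan and Kulis \cite{DGK}. The usual treatment writes the objective as a trace, conjugates by the square root of the vertex-weight matrix, and quotes a trace minimization theorem; see \cite[Section~5]{vL}. That theorem is due to Fan \cite{Fan}, and its equality case is also known \cite{OW}. Our Lemma~\ref{lem:fan} is this theorem, with Fan's proof.

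The closest precedent for the first equivalence is Gallier's passage between his problems PNC1 and PNC2 \cite{Gal}, which builds on work of Yu and Shi. With degrees as vertex weights, he removes the denominators from a sum of Rayleigh quotients by rescaling indicator vectors. We use the same idea. The balance condition of \cite{XFL} is just such a normalization, which makes both of their variational computations unnecessary.

\subsection{Multilevel Graph Partitioning}
A multilevel algorithm coarsens a graph, clusters the small graph, and then lifts and refines the clustering; see \cite{DGK}. Loukas \cite[Section~2]{Lou} describes coarsening by a matrix and its pseudoinverse. He determines when the reduced matrix is again a Laplacian, and records that the quadratic form and the cuts between supernodes are preserved. Cai, Wang and Wang \cite[Section~3.3]{CWW} build on this to obtain three invariance statements, each with its own coarse operator and lifting matrix. They concern the combinatorial quadratic form, its Rayleigh quotient and the normalized quadratic form. See also \cite[Appendix~B.1]{CYYC} for a unified matrix treatment.

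These are the closest precedents for Lemma~\ref{lem:change}. We keep the vertex weights in the inner product, as in the definitions of \cite{XFL}. The lift is then $f\mapsto f\circ p$ for every choice of weights. This removes the pseudoinverse, the square roots, the separate cases, and the need to check that a reduced matrix is a Laplacian.

\section{Weighted Laplacian}\label{sec:lap}
We first prove the identity behind both equivalences, and then solve the relaxed problem.

\subsection{Definitions and the Main Lemma}
\begin{definition}[Doubly-weighted graph]
A doubly-weighted graph $G=(V,M,W)$ consists of a set $V$ of $n$ vertices, a matrix $M=\mathrm{diag}(m_x)$ with all $m_x>0$, and a symmetric nonnegative matrix $W$. The degrees are $d_x=\sum_yW_{xy}$, and $D=\mathrm{diag}(d_x)$. Loops are allowed, and $G$ need not be connected.
\end{definition}

\begin{definition}[Weighted cut]
For $C\subseteq V$ put $\Cut(C,\bar C)=\sum_{x\in C,\,y\notin C}W_{xy}$ and $\mvol(C)=\sum_{x\in C}m_x$. Let $1\le k\le n$. The \emph{weighted cut problem} is to minimize
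\[
\Wcut_G(C_1,\dots,C_k)=\sum_{i=1}^k\frac{\Cut(C_i,\bar C_i)}{\mvol(C_i)}
\]
over $k$-partitions, that is, partitions of $V$ into $k$ nonempty sets. When all degrees are positive, the case $M=D$ is the normalized cut $\Ncut_G$.
\end{definition}

\begin{definition}[Weighted Laplacian]
The weighted Laplacian acts on real functions on $V$ by $(\Delta g)(x)=m_x^{-1}\sum_yW_{xy}(g(x)-g(y))$. The inner product is weighted by $M$, so that
\begin{equation}\label{eq:forms}
\ip fg=\sum_x m_xf(x)g(x),\qquad
\ip f{\Delta g}=\sum_{x,y}W_{xy}\,f(x)\bigl(g(x)-g(y)\bigr).
\end{equation}
For nonzero functions $f_1,\dots,f_k$ put
\[
\LL_G(f_1,\dots,f_k)=\sum_{i=1}^k\frac{\ip{f_i}{\Delta f_i}}{\ip{f_i}{f_i}}.
\]
\end{definition}

When $f=g=\one_C$ is an indicator function, the two sums in \eqref{eq:forms} are $\mvol(C)$ and $\Cut(C,\bar C)$. Hence
\begin{equation}\label{eq:ind}
\Wcut_G(C_1,\dots,C_k)=\LL_G(\one_{C_1},\dots,\one_{C_k}).
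\end{equation}

\begin{definition}[Coarsened graph]\label{def:coarse}
A surjection $p:V\to\tilde V$ defines a doubly-weighted graph $\tilde G=(\tilde V,\tilde M,\tilde W)$ by
\[
\tilde m_s=\sum_{p(x)=s}m_x,\qquad
\tilde W_{st}=\sum_{p(x)=s,\ p(y)=t}W_{xy}.
\]
The fibers of $p$ are the \emph{supernodes}. We write $\tilde\Delta$ for the weighted Laplacian of $\tilde G$, and weight inner products on $\tilde V$ by $\tilde M$.
\end{definition}

Loops contribute nothing to \eqref{eq:forms}. Once $\tilde M$ is fixed, it therefore makes no difference whether the loops of $\tilde G$ are kept.

\begin{lemma}[Change of variables]\label{lem:change}
All functions $f,g$ on $\tilde V$ satisfy
\[
\ip{f\circ p}{g\circ p}=\ip fg,\qquad
\ip{f\circ p}{\Delta(g\circ p)}=\ip f{\tilde\Delta g}.
\]
Consequently, for nonzero functions $f_i$ on $\tilde V$ and nonzero scalars $c_i$,
\begin{equation}\label{eq:key}
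\LL_G\bigl(c_1(f_1\circ p),\dots,c_k(f_k\circ p)\bigr)=\LL_{\tilde G}(f_1,\dots,f_k).
\end{equation}
\end{lemma}
\begin{proof}
Substitute $f\circ p$ and $g\circ p$ in \eqref{eq:forms}, and collect the terms with $p(x)=s$ and $p(y)=t$. In the first sum $f(s)g(s)$ receives the coefficient $\tilde m_s$. In the second, $f(s)(g(s)-g(t))$ receives the coefficient $\tilde W_{st}$. This proves the two equalities, and \eqref{eq:key} follows because $c_i^2$ cancels from the $i$th quotient.
\end{proof}

\subsection{Weighted Laplacian Method}
Let $\mathcal O$ be the set of $k$-tuples of nonzero, pairwise orthogonal functions on $V$. It contains the indicator tuple of every $k$-partition. In view of \eqref{eq:ind}, the \emph{relaxed weighted cut problem} is to minimize $\LL_G$ over $\mathcal O$.

The form $\ip f{\Delta g}=f^{\mathsf T}(D-W)g$ is symmetric. By the spectral theorem, $\Delta$ has an orthonormal basis of eigenfunctions $\varphi_1,\dots,\varphi_n$ with real eigenvalues $\lambda_1\le\dots\le\lambda_n$.

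\begin{lemma}[Fan]\label{lem:fan}
The minimum of $\LL_G$ over $\mathcal O$ is $\lambda_1+\dots+\lambda_k$, and $(\varphi_1,\dots,\varphi_k)$ attains it. A tuple in $\mathcal O$ is a minimizer exactly when its span contains every $\varphi_j$ with $\lambda_j<\lambda_k$ and is orthogonal to every $\varphi_j$ with $\lambda_j>\lambda_k$.
\end{lemma}
\begin{proof}
By rescaling we may assume that $f_1,\dots,f_k$ are orthonormal. Then $t_j=\sum_i\ip{f_i}{\varphi_j}^2$ is the squared length of the projection of $\varphi_j$ onto their span, so $0\le t_j\le1$. Expanding in the eigenbasis gives
\[
\LL_G(f_1,\dots,f_k)-k\lambda_k
=\sum_{i=1}^k\ip{f_i}{(\Delta-\lambda_kI)f_i}
=\sum_{j=1}^n(\lambda_j-\lambda_k)\,t_j
\ge\sum_{j=1}^k(\lambda_j-\lambda_k),
\]
since $\lambda_j-\lambda_k$ is nonpositive for $j\le k$ and nonnegative for $j>k$. Equality holds exactly when $t_j=1$ whenever $\lambda_j<\lambda_k$ and $t_j=0$ whenever $\lambda_j>\lambda_k$. This is the stated condition, and $(\varphi_1,\dots,\varphi_k)$ meets it.
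\end{proof}

The matrix $L_M=M^{-1/2}(D-W)M^{-1/2}$ of \cite{XFL} equals $M^{1/2}\Delta M^{-1/2}$. In computations one may therefore take $\varphi_j=M^{-1/2}u_j$, where the $u_j$ are eigenvectors of $L_M$, orthonormal for the standard inner product.

\section{Two Applications}\label{sec:app}
We now use \eqref{eq:key} twice, first with $p=\mathrm{id}$ and then with all $c_i=1$. The two theorems carry the same numbers as in \cite{XFL}.

\subsection{Equivalence of Balanced Minimum Cut and Weighted Cut}
Put $b=\mvol(V)/k$. The balance condition of \cite{XFL} is $\ip{kf_i^2-1}{1}=0$ for all $i$, that is, $\|f_i\|^2=b$. The \emph{relaxed balanced minimum cut problem} is to minimize
\[
\KK(f_1,\dots,f_k)=\sum_{i=1}^k\ip{f_i}{\Delta f_i}
\]
over the tuples in $\mathcal O$ that satisfy this condition.

Orthogonality is used in the argument of \cite{XFL}, but is omitted from the displayed problem. To cover both readings, let $\mathcal F$ be any nonempty set of $k$-tuples of nonzero functions that is closed under multiplying any entry by a positive scalar. For example, $\mathcal F$ may be $\mathcal O$ or the set of all such tuples. Let $\mathcal F_b$ consist of its balanced members. For $\mathbf f=(f_1,\dots,f_k)$ put
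\[
N\mathbf f=\sqrt b\,\bigl(f_1/\|f_1\|,\dots,f_k/\|f_k\|\bigr).
\]

\begin{theorem}\label{thm:bal}
The relaxed balanced minimum cut and weighted cut problems are equivalent. Precisely, $N$ maps $\mathcal F$ onto $\mathcal F_b$, fixes $\mathcal F_b$ pointwise, and satisfies
\[
\KK(N\mathbf f)=b\,\LL_G(\mathbf f)\qquad(\mathbf f\in\mathcal F).
\]
Thus $\inf_{\mathcal F_b}\KK=b\inf_{\mathcal F}\LL_G$, and $\mathbf f$ minimizes $\LL_G$ over $\mathcal F$ if and only if $N\mathbf f$ minimizes $\KK$ over $\mathcal F_b$.
\end{theorem}
\begin{proof}
The map $N$ rescales each entry to squared norm $b$, so it sends $\mathcal F$ into $\mathcal F_b$ and fixes $\mathcal F_b$. Every denominator of $\LL_G(N\mathbf f)$ equals $b$. Hence $\KK(N\mathbf f)=b\,\LL_G(N\mathbf f)=b\,\LL_G(\mathbf f)$, by \eqref{eq:key} with $p=\mathrm{id}$.
\end{proof}

For $\mathcal F=\mathcal O$, Lemma~\ref{lem:fan} now shows that $\sqrt b\,(\varphi_1,\dots,\varphi_k)$ solves both problems, and that the balanced minimum is $b(\lambda_1+\dots+\lambda_k)$.

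\subsection{Equivalence of Initial Clustering and Weighted Cut}
Let $G=(V,D,W)$ have positive degrees. Let $\pi$ be a partition of $V$ into at least $k$ supernodes, and let $p$ send each vertex to its supernode. The \emph{initial clustering problem} is to minimize $\Ncut_G(\pi')$ over the $k$-partitions $\pi'\le\pi$, meaning those whose parts are unions of supernodes. Its relaxation is to minimize $\LL_G$ over the tuples in $\mathcal O$ whose entries are constant on each supernode.

Since $M=D$, Definition~\ref{def:coarse} weights each supernode by the sum of its original degrees. Thus $\tilde G$ is the coarsened graph of \cite{XFL}.

\begin{theorem}\label{thm:init}
The initial clustering problem for $(G,\pi)$ is equivalent to the weighted cut problem on $\tilde G$. Precisely,
\[
\tilde\pi=(B_1,\dots,B_k)\ \longmapsto\ \pi'=(p^{-1}B_1,\dots,p^{-1}B_k)
\]
is a bijection between their feasible sets, and $\Ncut_G(\pi')=\Wcut_{\tilde G}(\tilde\pi)$. Likewise, $(f_i)\mapsto(f_i\circ p)$ is a bijection between the feasible sets of their relaxations, and it preserves the objective.
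\end{theorem}
\begin{proof}
Each union of supernodes is $p^{-1}B$ for a unique $B$, and each function constant on supernodes is $f\circ p$ for a unique $f$. Under these correspondences partitions match partitions and, by Lemma~\ref{lem:change}, orthogonal tuples match orthogonal tuples. The relaxed objectives agree by \eqref{eq:key} with all $c_i=1$. Since $\one_B\circ p=\one_{p^{-1}B}$, the discrete objectives then agree by \eqref{eq:ind}.
\end{proof}

This completes the proof of the result of \cite{XFL}. Applying Theorem~\ref{thm:bal} and Lemma~\ref{lem:fan} to $\tilde G$ shows further that all three relaxed problems are solved by the lowest $k$ eigenfunctions of $\tilde\Delta$, suitably rescaled or composed with $p$.

\subsubsection{The Converse Reduction}
Theorem~\ref{thm:init} concerns vertex weights that arise as sums of degrees. This is no restriction. The following construction is a loop-free variant of the familiar exchange between loops and vertex weights; see, for example, \cite{LP}.

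\begin{proposition}
For every doubly-weighted graph $H=(S,M,W)$ there are a loop-free graph $G$, a surjection $p$ from its vertex set to $S$, and a constant $c>0$ such that $\Wcut_H(\tilde\pi)=c\,\Ncut_G(\pi')$ for every partition $\tilde\pi$ of $S$ and its preimage $\pi'$. If $H$ is connected, so is $G$.
\end{proposition}
\begin{proof}
Delete the loops of $H$, which leaves $\Wcut_H$ unchanged, and choose $c>\max_s d_s/m_s$. Form $G$ by joining each $s$ to a new leaf $s'$ with an edge of weight $a_s=(cm_s-d_s)/2>0$. This preserves connectedness. Put $p(s)=p(s')=s$. The supernode $\{s,s'\}$ has total degree $d_s+2a_s=cm_s$, so $\tilde G$ is $(S,cM,W)$ up to loops. Now apply Theorem~\ref{thm:init}.
\end{proof}

\section{Examples}\label{sec:ex}
Three small examples, all with unit vertex weights and $k=2$, explain the form of the statements.

\paragraph{Theorem~\ref{thm:bal} needs the relaxation.}
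Take the path on vertices $1,2,3,4$ with consecutive edge weights $1,2,2$. Its three balanced partitions have weighted cuts $2$, $3$ and $5$. The partition $(\{1\},\{2,3,4\})$ has weighted cut $4/3$. Thus no optimal discrete weighted cut is balanced, and the first equivalence must be read in the relaxed sense, as the introduction of \cite{XFL} specifies.

\paragraph{Lemma~\ref{lem:fan} needs orthogonality.}
Take a single edge of weight $1$, for which $\lambda_1+\lambda_2=0+2$. The pair $f_1=f_2=1$ is balanced and has $\LL_G=\KK=0$. Without orthogonality, Theorem~\ref{thm:bal} remains true, but constant functions solve both problems.

\paragraph{Minimizers need not be eigenfunctions.}
On the same edge, the orthogonal pair $(\one_{\{1\}},\one_{\{2\}})$ is balanced and attains the minimum value $2$, although neither entry is an eigenfunction. The equations $\Delta f_i=\lambda_i'f_i$ derived in \cite{XFL} are therefore not necessary for optimality once orthogonality is imposed. Lemma~\ref{lem:fan} gives the exact condition.

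\section{Conclusion}\label{sec:conc}
A sum of Rayleigh quotients is unchanged when its arguments are rescaled or pulled back from a coarsened graph. Rescaling gives the equivalence between the relaxed weighted cut and balanced minimum cut problems, and pulling back gives the equivalence with initial clustering. Spectral theory enters only afterwards, to solve the common relaxation.

\end{document}
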